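\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Screening with advertisements at one price:\\
sharp revenue bounds under the McAfee--McMillan condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{P26} gives conditions under which simple price menus are optimal for a seller of a good and a bad (advertisements) who receives a third-party payment $k$ for the bad. We drop that paper's orthant conditions and keep only the McAfee--McMillan (MM) condition on a rectangular type space. If the ad-supported plan may be subsidized, one posted price still earns a constant fraction of the optimal revenue, with no independence assumption. We find the exact worst-case fraction in each regime. It is $1/2$ for the Good-Only price when $k$ is at most the smallest nuisance cost, $3/7$ for the Single-Bundle price when $k$ is at least the largest, and $1/4$ for the better of the two in between. Offering both plans cannot lift the guarantee above $1/2$ in any regime. The fraction $3/7$ is also exact for pure bundling of two correlated goods under the classical MM condition. If the constant $3$ in MM is raised by any amount, or a second bad is added, menus of bounded size guarantee no positive fraction.
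\end{abstract}

\section{Introduction}

A streaming platform could vary the advertising load in fine steps and attach a price to every step. Most platforms list only a few plans. \citet{P26} (henceforth P26) studies this choice when a user privately knows both her value for the service and her nuisance cost from ads, and an advertiser pays the platform $k$ for showing them. P26 considers an ad-free plan alone (Good-Only), an ad-supported plan alone (Single-Bundle), and the two together (Ad-Tiered). Each is shown to be optimal if the density satisfies a version of the condition of \citet{MM88}, called MM, and a transformed measure passes further tests, including one for every orthant.

When a test fails, these results do not say how much the simple menu loses. The loss can be large.

\begin{example}\label{ex:intro}
Let $k=0$. Nine users in ten have value $0.1$ and nuisance cost $0.1$. The rest have value $1$ and nuisance cost $10$. An ad-free plan earns at most $0.1$. Nobody pays a positive price for a plan with the full ad load, so none of the three menus earns more. Now offer the ad-free plan at price $1$, together with a plan carrying one tenth of the ad load at price $0.09$. The users separate, and revenue is $0.1+0.9\times0.09=0.181$.
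\end{example}

With more groups and more ad loads, the ratio in this example grows without bound. We show that MM alone stops this growth, and we determine where it stops for a single price. The table lists the infimum, over all instances satisfying MM, of the fraction of optimal revenue earned. Nuisance costs range from $|\overline x_2|$ to $|\underline x_2|$, and the user price of the ad-supported plan may be negative (Remark~\ref{rem:subsidy}).

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Regime & Best single price & Exact fraction & Both plans offered\\
\hline
$k\le|\overline x_2|$ & Good-Only & $1/2$ & $1/2$\\
$|\overline x_2|<k<|\underline x_2|$ & better of the two & $1/4$ & in $[1/4,\,4/9]$\\
$k\ge|\underline x_2|$ & Single-Bundle & $3/7$ & in $[3/7,\,1/2]$\\
\hline
\end{tabular}
\end{center}

\paragraph{Contribution.}
The first and last rows are the ranges of $k$ that P26 shows to be necessary for optimality of the Good-Only and Single-Bundle prices. Our constants are therefore the strongest revenue conclusions available for these mechanisms from MM and the range of $k$. The last row contains the classical problem of selling two goods to an additive buyer, where, to our knowledge, no finite approximation ratio was known from MM alone.

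We also identify two limits on any extension. With $3+\eta$ in place of the constant $3$ in MM, for any $\eta>0$, menus of bounded size have no guarantee. The same happens under the three-dimensional MM condition with one good and two bads, a setting that P26 proposes for further study.

The proofs work along rays from the point $(0,-k)$. Under MM, the distribution on each ray is a mixture of equal-revenue tails that end on the boundary of the type space. Given any menu, we use the buyer's utility on that boundary to build a random posted price that approximates the menu on all these tails at once.

\subsection{Related Literature}

\citet{MM88} argued that their condition makes deterministic prices optimal for two goods. \citet{T04} and \citet{MV06} showed that lotteries can do better. \citet{Pav11} showed that under MM it suffices to use lotteries that deliver at least one good for sure, and we use his reduction. \citet{G18} deduces that $O(\eps^{-2})$ options give an additive error of $\eps$ on the unit square. The closest multiplicative bound is due to \citet{WT14}. They prove that bundling earns $1/3$ of the optimum under MM when the values are independent and have power densities, and $1/2$ for another class of independent densities. \citet{H26} proves a tight bound of $1/2$ for independent regular values. P26 builds on the duality theory of \citet{DDT17}, which our proofs do not need.

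For unrestricted correlated values, simple mechanisms guarantee nothing \citep{BCKW15,HN19}. Our impossibility results follow those papers in placing types at geometrically separated scales. Bounding payments by a mixture of bundle prices is also a method of \citet{HN19}. \citet{BHN22} use it to obtain a factor of $2$ for monotonic two-good mechanisms, and our functions of the form $\min\{2\xi,F(\xi)\}$ are a version of their comparison.

Integration along rays goes back at least to \citet{A96}, and \citet{HH21} decompose type distributions into paths. \citet{BCW22} show that a uniform price earns half the profit of third-degree price discrimination when profits are concave on a common support. We borrow their uniformly random price, and Example~\ref{ex:low} adapts their tight example. Their theorem does not apply here because our rays have different supports, and they show that their guarantee can then fail completely. We use incentive compatibility across rays in place of a common support. \citet{Y21} gives conditions under which a costly screening instrument has no value. Theorem~\ref{thm:low} bounds its value under MM.

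\medskip
Section~\ref{sec:model} sets up the model and three lemmas. Section~\ref{sec:results} gives the bounds and the matching examples. Section~\ref{sec:disc} treats the two impossibility results and the remaining gaps, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\section{The Model with Ads}\label{sec:model}

The buyer's type $x$ is drawn from $X=[\underline x_1,\overline x_1]\times[\underline x_2,\overline x_2]\subset\mathbb R_+\times\mathbb R_-$. Its density $f$ is differentiable with bounded derivatives. An allocation $q\in[0,1]^2$ of the good and the bad at user price $t$ gives the buyer $q\cdot x-t$ and the seller $t+kq_2$, where $k\ge0$ is a constant. Let $\Rev$ be the supremum of expected revenue over incentive compatible and individually rational mechanisms.

\begin{defn}[P26]
The density satisfies \emph{MM} if $\nabla f(x)\cdot(x_1,x_2+k)+3f(x)\ge0$ on $X$.
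\end{defn}

We work with the \emph{net type} $y=(v,w)=(x_1,x_2+k)$ and the \emph{net price} $r=t+kq_2$. The buyer gets $q\cdot y-r$ and the seller gets $r$. From now on prices are net prices and $f$ is the density of $y$, so MM reads $y\cdot\nabla f+3f\ge0$. Write $\sigma=v+w$. The best Good-Only and Single-Bundle revenues are
\[
R_g=\sup_{p\ge0}\,p\Pr(v\ge p),\qquad R_{sb}=\sup_{r\ge0}\,r\Pr(\sigma\ge r).
\]
Let $R_{at}\ge\max\{R_g,R_{sb}\}$ be the best Ad-Tiered revenue, obtained by offering $(1,0)$ and $(1,1)$ at any two prices. Every menu includes the null option at price zero.

\begin{remark}\label{rem:subsidy}
P26 restricts the prices in its three mechanisms. In particular, it requires the user price $r-k$ of the bundle to be nonnegative, although general mechanisms may make transfers. We allow all prices. This strengthens our examples and does not affect the guarantee in Theorem~\ref{thm:low}. No guarantee for all $k$ is possible otherwise. If $x$ is uniform on $[0,1]\times[-3,-2]$, nobody buys the bundle at a nonnegative user price, so the three restricted mechanisms earn at most $1/4$, while $\Rev\ge k-3$.
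\end{remark}

\subsection{Revenue Along Rays}

Let $K=[0,A]\times[-\alpha,\beta]$ be the smallest rectangle containing the origin and all net types:
\[
A=\overline x_1,\qquad \alpha=(|\underline x_2|-k)_+,\qquad \beta=(k-|\overline x_2|)_+.
\]
Extend $f$ by zero to $K$. Split $K$ into $K_+=[0,A]\times[0,\beta]$ and $K_-=[0,A]\times[-\alpha,0]$, discarding a part of zero area. Let $\Gamma_+$ consist of the top and right edges of $K_+$, and $\Gamma_-$ of the bottom and right edges of $K_-$. Write $\E_\pm[\varphi]=\int_{K_\pm}\varphi f$.

To bound $\Rev$ it suffices to consider finite menus with nonnegative prices (Appendix~\ref{app:lemmas}). Fix one, let $u$ be the buyer's indirect utility on $K$, and put
\[
c(y)=v+w_+-u(y).
\]
This is the part of the efficient surplus that the buyer does not receive. On each of $K_+$ and $K_-$ it is concave and piecewise affine, and
\begin{equation}\label{eq:c}
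\begin{aligned}
&0\le c\le\sigma, && \partial_vc\in[0,1], && \partial_wc\in[0,1] &&\text{on }K_+,\\
&0\le c\le v, && \partial_vc\in[0,1], && \partial_wc\le0 &&\text{on }K_-.
\end{aligned}
\end{equation}
For a Lipschitz function $\varphi$ of one or two variables and $\theta\in(0,1)$, define
\[
T\varphi(y)=\varphi(y)-y\cdot\nabla\varphi(y),\qquad
\Delta\varphi(z)=\frac{\varphi(\theta z)}{\theta}-\varphi(z).
\]
We suppress the dependence on $\theta$. Almost every type $y$ pays $Tc(y)$. Reading $y\cdot\nabla\varphi$ as a radial derivative and differentiating $\varphi(\lambda z)/\lambda$ gives
\begin{equation}\label{eq:ray}
\Delta\varphi(z)=\int_\theta^1T\varphi(\lambda z)\,\lambda^{-2}\,d\lambda .
\end{equation}
So $\Delta c(z)$ is the revenue from the \emph{ray measure} $\rho_{z,\theta}$, which puts mass $\lambda^{-2}d\lambda$ on the type $\lambda z$ for $\lambda\in[\theta,1]$.

\begin{lemma}\label{lem:ray}
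Suppose $f$ satisfies MM and $\varphi$ is Lipschitz on $K_+$. If $\Delta\varphi(z)\ge0$ for all $z\in\Gamma_+$ and $\theta\in(0,1)$, then $\E_+[T\varphi]\ge0$. The same holds for $K_-$, $\Gamma_-$ and $\E_-$.
\end{lemma}

Call $C:\mathbb R_+\to\mathbb R_+$ a \emph{schedule of weight $M$} if it is concave and nondecreasing and $C(\xi)\le M\xi$ for all $\xi$. A schedule represents a mixture of posted prices.

\begin{lemma}\label{lem:mix}
If $C$ is a schedule of weight $M$, then $TC\ge0$, $\Delta C\ge0$,
\[
\E[TC(v)]\le MR_g,\qquad\text{and}\qquad \E_+[TC(\sigma)]\le MR_{sb}.
\]
For every concave Lipschitz $F$ on $\mathbb R_+$, the functions $TF$ and $\Delta F$ are nondecreasing.
\end{lemma}

Our examples are built from ray measures and point masses $\delta_z$, with ties broken in the seller's favor. Only revenue ratios matter, so we do not normalize their total mass. The next lemma turns them into instances of the model, with $k=\beta$ and $X=[0,A]\times[-\alpha-\beta,0]$.

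\begin{lemma}\label{lem:smooth}
Let the probability measure $m$ be a finite nonnegative combination of measures $\rho_{z,\theta}$ and $\delta_z$ with $z\in\Gamma_+\cup\Gamma_-$. There are smooth, strictly positive densities $f_n$ on $K$ satisfying MM such that:
\begin{enumerate}
\item[\textup{(i)}] $\liminf\Rev(f_n)$ is at least the revenue of any finite menu under $m$;
\item[\textup{(ii)}] if $R$ is the best revenue from menus that use a fixed finite set of allocations, then $\limsup R(f_n)\le R(m)$.
\end{enumerate}
\end{lemma}

We will use the following computation repeatedly. A single option worth $\xi$ to type $z$ and priced at $r\ge0$ earns $(\min\{\xi,r/\theta\}-r)_+$ from $\rho_{z,\theta}$.

\section{Results}\label{sec:results}

A constant is called \emph{best possible} if no larger one holds for all instances in the stated regime, even for smooth and strictly positive densities.

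\subsection{Good-Only Posted Price}

\begin{theorem}\label{thm:low}
Suppose $f$ satisfies MM and $k\le|\overline x_2|$. Then $R_g\ge\frac12\Rev$. The constant is best possible, even if $R_g$ is replaced by the revenue of the best deterministic mechanism.
\end{theorem}

\noindent\emph{Proof Sketch.}
Here $K=K_-$. Normalize $A=1$ and let $g$ be the restriction of $c$ to the bottom edge. A uniformly random price handles the rays that end on the right edge. The random price described by $g$ handles those that end on the bottom edge. Adding the two would cost a factor of $3$. The schedule $g(1)v+(1-v)g(v)$ does both jobs and has weight $2$. See Appendix~\ref{app:low}.

\begin{example}[Tightness]\label{ex:low}
Let $K=[0,1]\times[-1/\eps,0]$ and
\[
m_-=\rho_{(1,-1),\eps}+\delta_{(1,-1/\eps)} .
\]
Offer $(1,\eps)$ at price $\eps(1-\eps)$ and $(1,0)$ at price $1$. The ray has mass $(1-\eps)/\eps$ and buys the first option, and the atom buys the second. Revenue is $(1-\eps)^2+1$. A Good-Only price $p\in[0,1]$ earns at most $(1-p)+p=1$. Since $\sigma\le0$ on the support, no option with $q_2=1$ sells at a positive price, so every deterministic menu earns at most $1$. Apply Lemma~\ref{lem:smooth} and let $\eps\to0$.
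\end{example}

\begin{remark}
The resulting smooth instances meet all the necessary conditions in Proposition~1 of P26. Indeed, the function $M$ in that proposition is the derivative of the Good-Only revenue $R(p)=p\Pr(v\ge p)$. At a maximizer $p^*$ we therefore have $M(p^*)=0$ and $\int_t^{p^*}M=R(p^*)-R(t)\ge0$. Thus removing only the orthant condition from Theorem~1 of P26 can cost nearly half the revenue.
\end{remark}

\subsection{Single-Bundle Posted Price}

\begin{theorem}\label{thm:high}
Suppose $f$ satisfies MM and $k\ge|\underline x_2|$. Then $R_{sb}\ge\frac37\Rev$. The constant is best possible.
\end{theorem}

\noindent\emph{Proof Sketch.}
Here $K=K_+$. By Pavlov's reduction, $c$ may be replaced by the minimum of $\sigma$ and its restrictions to the top and right edges. We split each payment at a level $\ell$ determined by those edges. For a suitable $\omega\ge0$, the part below $\ell$ is worth at most $(2-\omega)R_{sb}$. A buyer who pays more than $\ell$ must have high values in both coordinates. Following the corner of the set $\{c\ge\tau\}$ as $\tau$ rises, we bound the remaining part by $(\frac13+\omega)R_{sb}$. The fraction $\frac13$ arises as $\int_0^1(1+2W)^{-2}dW$. See Appendix~\ref{app:high}.

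\begin{example}[Tightness]\label{ex:high}
Let $K=[0,3]\times[0,1]$ and
\[
m=\rho_{(0,1),\eps}+\tfrac13\rho_{(3,0),1/3}+\tfrac13\delta_{(2,1)} .
\]
Offer $(0,1)$ at price $\eps$, $(1,0)$ at price $1$, and $(1,1)$ at price $2$. The three components buy these three options in order, and revenue is $(1-\eps)+\frac23+\frac23=\frac73-\eps$. A bundle price $r\in[0,3]$ earns at most
\[
(1-r)_++\tfrac13\min\{2r,3-r\}+\tfrac13r=1 .
\]
\end{example}

Every rectangle in $\mathbb R_+^2$ is the set of net types of an instance with $k\ge|\underline x_2|$. Theorem~\ref{thm:high} can therefore be read as a statement about two goods.

\begin{corollary}
Let an additive buyer's values for two goods have a joint density $f$ on a rectangle in $\mathbb R_+^2$, differentiable with bounded derivatives and satisfying $y\cdot\nabla f+3f\ge0$. Then pure bundling earns at least $3/7$ of the optimal revenue, and the constant is best possible.
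\end{corollary}

\subsection{Intermediate Payments}

When $|\overline x_2|<k<|\underline x_2|$, showing ads creates surplus for some types and destroys it for others. Each of the two single prices may now be the better one.

\begin{theorem}\label{thm:mid}
Suppose $f$ satisfies MM and $|\overline x_2|<k<|\underline x_2|$. Then $\max\{R_g,R_{sb}\}\ge\frac14\Rev$. The constant is best possible.
\end{theorem}

\noindent\emph{Proof Sketch.}
Applying the previous two arguments to $K_-$ and $K_+$ gives a factor of $2+\frac73$. To reach $4$, we distinguish two cases. If weight $\frac53$ suffices on $K_-$, we are done. Otherwise the Good-Only prices used there are spread widely, and they also collect a definite amount on $K_+$. Bundle prices of weight $2$ then cover what is left. See Appendix~\ref{app:mid}.

\begin{example}[Tightness]\label{ex:mid}
Let $K=[0,1]\times[-1/\eps,\eps^3]$ and $m=m_-+m_+$, where $m_-$ is as in Example~\ref{ex:low} and
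\[
m_+=\eps^{-3}\delta_{(0,\eps^3)}+\eps^{-2}\delta_{(\eps^2,\eps^3)} .
\]
To the menu of Example~\ref{ex:low}, add $(0,1)$ at price $\eps^3$ and $(1,1)$ at price $\eps^2$. For small $\eps$, the two new atoms buy the two new options and the other choices are unchanged. Revenue is $3+(1-\eps)^2$.

A positive bundle price sells only to $m_+$ and earns at most $1+\eps$. A Good-Only price above $\eps^2$ sells only to $m_-$ and earns at most $1$. A Good-Only price of at most $\eps^2$ earns at most $1$ from $m_+$ and at most $\eps$ from $m_-$, whose mass is $1/\eps$.
\end{example}

\subsection{Ad-Tiered Posted Price}

The Ad-Tiered menu inherits all three guarantees. By Theorem~\ref{thm:low}, its second plan does not improve the worst case when $k$ is low. In the other regimes any improvement is limited.

\begin{prop}\label{prop:tier}
Over instances satisfying MM, the infimum of $R_{at}/\Rev$ is at most $1/2$ when $k\ge|\underline x_2|$, and at most $4/9$ when $|\overline x_2|<k<|\underline x_2|$.
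\end{prop}

\noindent\emph{Proof Sketch.}
The measure $m_+$ gives the first bound. For the second, we add types in $K_-$ for whom a cheap ad-supported plan competes with the ad-free plan. The seller of two plans then gains almost nothing by serving $m_+$. See Appendix~\ref{app:tier}.

\subsection{Economic Interpretation of the Constants}

When $k$ is low, ads create no surplus and serve only to sort users. Under MM this sorting can at most double revenue. In Example~\ref{ex:low} it takes a light ad load, which none of the three menus offers. When $k$ is high, the user's attention is a second product. The loss in Example~\ref{ex:high} comes from charging one price to those who value the first product, the second, and both. For intermediate $k$ the two kinds of loss can fall on separate populations. They then add up, although Theorem~\ref{thm:mid} shows that they cannot both be at their maximum.

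\section{Discussion}\label{sec:disc}

\subsection{MM Assumption: The Constant 3}

MM says that $|y|^3f(y)$ is nondecreasing along rays. One might expect the guarantees to weaken gradually when the density may fall slightly faster. They vanish instead.

\begin{prop}\label{prop:three}
Fix $\eta,\eps>0$ and an integer $N$. There is an instance with $k=0$ and a smooth positive density satisfying $x\cdot\nabla f+(3+\eta)f\ge0$ in which every menu with at most $N$ options earns less than $\eps\,\Rev$.
\end{prop}

\subsection{Extensions to a Second Bad}

Suppose the seller can also impose a second nuisance, such as a loss of privacy, with utility still additive. In three dimensions the McAfee--McMillan condition is $x\cdot\nabla f+4f\ge0$.

\begin{prop}\label{prop:twobads}
Fix $\eps>0$ and an integer $N$. With one good, two bads and no third-party payments, there is a smooth positive density on a box in $\mathbb R_+\times\mathbb R_-^2$ satisfying $x\cdot\nabla f+4f\ge0$ for which every menu with at most $N$ options earns less than $\eps\,\Rev$.
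\end{prop}

The reason is that MM does not restrict how mass is spread over the outer boundary. In the plane that boundary consists of a few segments. A face of a three-dimensional box can hold an arbitrary two-dimensional instance. Both propositions are proved in Appendix~\ref{app:limits}.

\subsection{Scope and Limitations}

We have not found the exact Ad-Tiered constants when $k>|\overline x_2|$. They lie in $[1/4,4/9]$ for intermediate $k$ and in $[3/7,1/2]$ for high $k$. Our worst cases range over type spaces as well as densities, and Examples~\ref{ex:low} and~\ref{ex:mid} include users whose nuisance cost far exceeds their value. Better constants may hold on a fixed rectangle. Finally, the change to net types requires the third-party payment to be independent of the buyer's type.

\section{Conclusion}\label{sec:conc}

In the two-dimensional model with subsidies allowed, MM by itself makes one posted price approximately optimal. The exact guarantees are $1/2$, $1/4$ and $3/7$ for low, intermediate and high third-party payments. With a larger constant in MM, or with one more bad, no bounded number of plans has any guarantee.

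\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proofs for Section \ref{sec:model}}\label{app:lemmas}

\paragraph{Reduction to finite menus.}
Take any incentive compatible and individually rational mechanism, with indirect utility $u$. Form a menu from the null option and the options chosen by the first $n$ points of a dense sequence of types. Its indirect utility $u_n$ converges to $u$, because these functions are uniformly Lipschitz and $u_n=u$ at the first $n$ points. By convexity the gradients converge almost everywhere. The payments $y\cdot\nabla u_n-u_n$ are bounded, so the revenues converge. Now delete all options with negative prices from a finite menu. A type that chose one of them pays more than before, and every other type keeps its choice.

\paragraph{Proof of Lemma~\ref{lem:ray}.}
Fix $z\in\Gamma_+$. The set of $\lambda\in(0,1]$ for which $\lambda z$ is a net type is empty or is an interval ending at $1$. On that interval $\lambda^3f(\lambda z)$ has nonnegative derivative by MM, and before it the function is zero. Hence $\lambda^3f(\lambda z)=\nu_z((0,\lambda])$ for a finite nonnegative measure $\nu_z$. Write $y=\lambda z$, and let $\hat n$ be the outer normal at $z$. Since $T\varphi$ is bounded, Fubini's theorem and \eqref{eq:ray} give
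\[
\E_+[T\varphi]=\int_{\Gamma_+}(z\cdot\hat n)\int_0^1T\varphi(\lambda z)f(\lambda z)\,\lambda\,d\lambda\,dz
=\int_{\Gamma_+}(z\cdot\hat n)\int_{(0,1)}\Delta\varphi(z)\,d\nu_z(\theta)\,dz\ge0 .
\]
The proof for $K_-$ is identical.\qed

\paragraph{Proof of Lemma~\ref{lem:mix}.}
Use right derivatives. The measure $\nu=-dC'$ on $(0,\infty)$ is nonnegative with mass at most $M$, and $TC(\xi)=\int_{(0,\xi]}r\,d\nu(r)\ge0$. Thus $\E[TC(v)]=\int r\Pr(v\ge r)\,d\nu(r)\le MR_g$, and likewise for $\sigma$. By \eqref{eq:ray}, $\Delta C\ge0$. For concave $F$ we have $d(TF)=-\xi\,dF'\ge0$ and $(\Delta F)'(\xi)=F'(\theta\xi)-F'(\xi)\ge0$.\qed

\paragraph{Proof of Lemma~\ref{lem:smooth}.}
Let $\chi,\psi\ge0$ be smooth, with $\chi$ nondecreasing and zero near $0$. The function
\begin{equation}\label{eq:smooth}
|y|^{-3}\chi(|y|)\,\psi(y/|y|)
\end{equation}
is smooth on $K$ and satisfies MM. Let $\psi$ concentrate at $z/|z|$ and let $\chi$ approach the indicator of $[\theta|z|,\infty)$. In polar coordinates, the normalized densities converge weakly to the normalized $\rho_{z,\theta}$. Letting $\theta\to1$ gives $\delta_z$. Constant densities satisfy MM, and MM is preserved by mixtures. So there are smooth positive MM densities $f_n$ converging weakly to $m$.

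For (i), multiply all prices of the menu by $1-\eta$. Suppose option $j$ is optimal for type $y$ before the discount and option $i$ is optimal after it. Adding the two optimality inequalities shows that their original prices satisfy $r_i\ge r_j$. So the lowest payment among optimal options after the discount is at least $1-\eta$ times the original payment. This lowest payment is bounded and lower semicontinuous in $y$. Apply the portmanteau theorem and let $\eta\to0$.

For (ii), prices may be confined to a compact set, since very high prices are never paid and a very negative price makes all payments negative. With ties broken for the seller, the payment is bounded and jointly upper semicontinuous in the prices and the type. Take nearly optimal prices for each $f_n$, pass to a subsequence that attains the limit superior and on which the prices converge, and apply the portmanteau theorem.\qed

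\paragraph{Two elementary facts.}
By \eqref{eq:c}, $c$ is nondecreasing along rays. Any function $\varphi$ with this property satisfies
\begin{equation}\label{eq:crude}
\Delta\varphi(z)\le(1-\theta)\,\varphi(\theta z)/\theta .
\end{equation}
Let $Q(\xi)=2\xi-\xi^2$ on $[0,1]$ and $Q=1$ afterwards. This schedule has weight $2$ and describes a uniformly random price. It satisfies
\begin{equation}\label{eq:Q}
\Delta Q(\xi)=(1-\theta)\xi^2\quad(\xi\le1),\qquad
\Delta Q(\xi)\ge(1-\theta)\min\{\xi,1/\theta\}\quad(\xi\ge1).
\end{equation}
The second relation is an equality if $\theta\xi\ge1$. Otherwise its two sides differ by $(\xi-1)(1-\theta\xi)\ge0$.

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

We bound the revenue from $K_-$ for any $k$ with $\alpha>0$. Rescale types and prices so that $A=1$, and put
\[
g(v)=c(v,-\alpha),\qquad \gamma=g(1),\qquad p=c(1,0).
\]
By \eqref{eq:c}, $g$ is concave and nondecreasing, $0\le g(v)\le v$, and $0\le p\le\gamma\le1$. Also $c(v,w)\le g(v)$ on $K_-$. For $\pi\in[0,p]$ and $v\in[0,1]$ define
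\[
G_\pi(v)=g(v)+v\big(\gamma-\max\{\pi,g(v)\}\big)
=\min\big\{g(v)+(\gamma-\pi)v,\ \gamma v+(1-v)g(v)\big\}.
\]
Both functions in the minimum are concave and nondecreasing. For the second, this holds because its derivative $\gamma-g+(1-v)g'$ is nonnegative and nonincreasing. So $G_\pi$, extended by the constant $\gamma$, is a schedule of weight $1+\gamma-\pi$. Moreover,
\begin{equation}\label{eq:DG}
\Delta G_\pi(v)=\Delta g(v)+v\big(\max\{\pi,g(v)\}-\max\{\pi,g(\theta v)\}\big).
\end{equation}
We claim that
\begin{equation}\label{eq:negray}
\Delta c(z)\le\Delta G_\pi(v)\qquad\text{for all }z=(v,w)\in\Gamma_- .
\end{equation}
On the bottom edge, $c(z)=g(v)$ and $c(\theta z)\le g(\theta v)$, so $\Delta c(z)\le\Delta g(v)\le\Delta G_\pi(v)$. On the right edge, $c(z)\ge\max\{\pi,c(\theta z)\}$. The map $\xi\mapsto\xi/\theta-\max\{\pi,\xi\}$ is increasing and $c(\theta z)\le g(\theta)$. Hence
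\[
\Delta c(z)\le g(\theta)/\theta-\max\{\pi,g(\theta)\}=\Delta G_\pi(1).
\]
This proves \eqref{eq:negray}. Apply Lemma~\ref{lem:ray} to $G_p(v)-c$, and then Lemma~\ref{lem:mix}:
\begin{equation}\label{eq:neg}
\E_-[Tc]\le(1+\gamma-p)R_g\le2R_g .
\end{equation}
If $k\le|\overline x_2|$, the left side is the entire revenue. Example~\ref{ex:low} and Lemma~\ref{lem:smooth} give tightness.\qed

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}

We first isolate the inequality behind the fraction $\frac13$.

\begin{lemma}\label{lem:key}
Let $a,b\in(0,1]$, $v_0>0$ and $\xi\ge0$. Suppose $aW\le\xi\le W$ and $b(V-v_0)\le\xi\le V-v_0$. Then
\[
\Psi:=\frac{\max\{aV-a^2W/b,\ aW-bV\}}{(V+W)^2}\le
\begin{cases}
v_0/(v_0+2W)^2&\text{if }W\le v_0,\\
1/(4v_0)&\text{if }W\ge v_0.
\end{cases}
\]
\end{lemma}

\begin{proof}
By scaling, assume $v_0=1$. If $W\ge1$, the numerator is at most $\max\{V,W\}\le VW\le(V+W)^2/4$. Now let $W\le1$. If $\xi=0$, then $W=0$, $V=1$ and $\Psi=a\le1$, so assume $\xi>0$. Put $n=1+\xi-aW$. Then $1\le n\le2-a$, and hence $an\le1$. We show that
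\begin{equation}\label{eq:an}
\Psi\le\frac{an}{(1+\xi+W)^2}.
\end{equation}
For the second term of the maximum, use $aW\le an$ and $V\ge1+\xi$. For the first, put $\zeta=V-1\ge\xi$ and $\eta=1-aW/\xi\in[0,1]$. Since $1/b\ge\zeta/\xi$, this term is at most $a(1+\eta\zeta)$. The derivative of $(1+\eta\zeta)/(1+\zeta+W)^2$ in $\zeta$ has the sign of $\eta(1+W)-2-\eta\zeta\le0$. Replacing $\zeta$ by $\xi$ gives \eqref{eq:an}.

Since $1+\xi+W=n+(1+a)W$, it remains to check that $n+(1+a)W\ge\sqrt{an}\,(1+2W)$. With $a$ and $n$ held fixed, both sides are affine in $W$. At $W=0$ we have $n\ge1\ge\sqrt{an}$. At $W=1$, the arithmetic--geometric mean inequality gives $n+1+a\ge3(an)^{1/3}\ge3\sqrt{an}$.
\end{proof}

We now prove, for any $k$ with $\beta>0$, that
\begin{equation}\label{eq:pos}
\E_+[Tc]\le\tfrac73R_{sb}.
\end{equation}
The properties of $c$ and $f$ on $K_+$ that we use are symmetric in $v$ and $w$. After exchanging coordinates if necessary and rescaling, we may assume $K_+=[0,A]\times[0,1]$ with $A\ge1$. Then $\sigma\ge1$ on $\Gamma_+$.

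Let $e(v)=c(v,1)$ and $h(w)=c(A,w)$. The function $\min\{\sigma,e(v),h(w)\}$ is at least $c$ on $K_+$ and equals $c$ on $\Gamma_+$. It is concave, piecewise affine, and satisfies the first line of \eqref{eq:c}. By Lemma~\ref{lem:ray}, substituting it for $c$ does not lower $\E_+[Tc]$. This is the reduction of \citet{Pav11}. So assume
\[
c=\min\{\sigma,e(v),h(w)\},
\]
and set
\[
s=e(0)\le1,\quad p=h(0),\quad \pi=\min\{s,p\},\quad \ell=\max\{1,p\},\quad \omega=(1+\pi-\ell)_+ .
\]
Note that $0\le Tc\le c\le\sigma$. Inequality \eqref{eq:pos} is the sum of the bounds in the next two steps.

\medskip\noindent\textbf{Step 1: $\E_+[\min\{Tc,\ell\}]\le(2-\omega)R_{sb}$.}

Since $2-\omega=\min\{1+\ell-\pi,\,2\}$, there are two bounds to prove. Let $\hat c=\min\{c,1\}$. Almost everywhere,
\[
\min\{Tc,\ell\}\le T\hat c+(\ell-1)\mathbf 1\{\sigma\ge1\}.
\]
For $z\in\Gamma_+$ we have $\hat c(z)\ge\pi$ and $\hat c(\theta z)\le\min\{\theta\sigma,1\}$. Hence $\Delta\hat c(z)\le\sigma-\pi\le(2-\pi)\sigma-1$. By \eqref{eq:crude} and \eqref{eq:Q}, also $\Delta\hat c(z)\le\Delta Q(\sigma)$. The schedule $C(\xi)=\min\{(2-\pi)\xi,Q(\xi)\}$ has weight $2-\pi$, and for $\sigma\ge1$,
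\[
\Delta C(\sigma)=\min\{(2-\pi)\sigma-1,\ \Delta Q(\sigma)\}.
\]
Lemmas~\ref{lem:ray} and~\ref{lem:mix} give $\E_+[T\hat c]\le(2-\pi)R_{sb}$. Since $\Pr(\sigma\ge1)\le R_{sb}$, we obtain the bound $1+\ell-\pi$. If $\ell=1$, this is at most $2$.

Suppose $\ell=p>1$. Let $F=\min\{e,p\}$, extended by the constant $p$ beyond $A$. Because $h\ge p$, we have $\min\{c,p\}=\min\{\sigma,F(v)\}$. So almost everywhere,
\[
\min\{Tc,p\}\le T\min\{c,p\}=TF(v)\,\mathbf 1\{F(v)<\sigma\}.
\]
Take $C(\xi)=\min\{2\xi,F(\xi)\}$, a schedule of weight $2$. If $F(v)<\sigma$, then $F(\sigma)\le F(v)+w<2\sigma$, and so $TC(\sigma)=TF(\sigma)\ge TF(v)$. Lemma~\ref{lem:mix} gives the bound $2$.

\medskip\noindent\textbf{Step 2: $\E_+[(Tc-\ell)_+]\le(\frac13+\omega)R_{sb}$.}

Let $L=e(A)=h(1)$, the maximum of $c$. We may assume $L>\ell$. For $\tau\in[\ell,L]$, let $V(\tau)$ and $w_0+W(\tau)$ be the smallest points at which $e$ and $h$ take the value $\tau$, where $w_0$ is chosen so that $W(\ell)=0$. Put $v_0=V(\ell)$. The functions $V$ and $W$ are continuous, convex and piecewise affine, with slopes at least $1$. We have $v_0\ge\ell-s$, $w_0\ge\ell-p$ and $\max\{s,p\}\le\ell$. Therefore
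\begin{equation}\label{eq:range}
L-\ell\le W(L)\le1-w_0\le v_0+1+s+p-2\ell\le v_0+\omega .
\end{equation}
Any type that pays more than $\ell$ has $\sigma\ge1$, so $\E_+[(Tc-\ell)_+]\le(L-\ell)R_{sb}$. By \eqref{eq:range}, this settles the case $v_0\le\frac13$.

Assume $v_0>\frac13$. On $[\ell,L)$ let $b=1/V'$ and $a=1/W'$, using right derivatives, and set $a(L)=b(L)=0$. Define
\[
S=V+W,\qquad D=\min\{bV,aW\},\qquad P(\tau)=\tau-D(\tau).
\]
The functions $\tau-bV$ and $\tau-aW$ are constant between kinks and jump up at kinks and at $L$. So $P$ is a nondecreasing right-continuous step function. Also $D(\ell)=D(L)=0$.

Consider a type with $c(y)=\tau\in[\ell,L)$. Outside a null set, $c$ agrees near $y$ with $\sigma$, $e(v)$ or $h(w)$. The payment is then $0$, $\tau-bV$ or $\tau-a(w_0+W)$, each of which is at most $P(\tau)$. If $c(y)=L$, the payment is at most $L=P(L)$. Furthermore, $c(y)\ge\tau$ implies $v\ge V(\tau)$ and $w\ge W(\tau)$, so $\sigma\ge S(\tau)$. Consequently,
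\[
\E_+[(Tc-\ell)_+]\le\int_{(\ell,L]}\Pr\big(\sigma\ge S(\tau)\big)\,dP(\tau)\le R_{sb}\int_{(\ell,L]}\frac{dP}{S}.
\]
Integrate by parts, using $D(\ell)=D(L)=0$. Then substitute $S'=1/a+1/b$ and $d\tau=a\,dW$:
\[
\int_{(\ell,L]}\frac{dP}{S}=\int_\ell^L\frac{S-DS'}{S^2}\,d\tau
=\int_\ell^L\frac{\max\{V-aW/b,\ W-bV/a\}}{(V+W)^2}\,d\tau=\int_0^{W(L)}\Psi\,dW .
\]
The hypotheses of Lemma~\ref{lem:key} hold with $\xi=\tau-\ell$, because $V$ and $W$ are convex with slopes at least $1$. By that lemma and \eqref{eq:range}, the last integral is at most
\[
\int_0^{v_0}\frac{v_0\,dW}{(v_0+2W)^2}+\frac{\omega}{4v_0}=\frac13+\frac{\omega}{4v_0}\le\frac13+\omega .
\]

This proves \eqref{eq:pos}. If $k\ge|\underline x_2|$, its left side is the entire revenue. Example~\ref{ex:high} and Lemma~\ref{lem:smooth} give tightness.\qed

\subsection{Proof of Theorem \ref{thm:mid}}\label{app:mid}

Return to the original order of the coordinates and normalize $A=1$. Let $g$, $\gamma$, $p$ and $G_\pi$ be as in Appendix~\ref{app:low}. If $\gamma-p\le\frac23$, then \eqref{eq:neg} and \eqref{eq:pos} bound the revenue by $\frac53R_g+\frac73R_{sb}$, which suffices. We may therefore assume
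\[
\gamma>\tfrac23\qquad\text{and}\qquad p<\tfrac13 .
\]
Let $G=G_0+\frac{1-\gamma}2Q$. This is a schedule of weight $2$, and $\Delta c(z)\le\Delta G(v)$ on $\Gamma_-$ by \eqref{eq:negray}. We will construct a schedule $C$ of weight $2$ such that
\begin{equation}\label{eq:goal}
J:=\Delta c(z)-\Delta C(\sigma)\le\Delta G(v)\qquad\text{for all }z=(v,w)\in\Gamma_+,\ \theta\in(0,1).
\end{equation}
Lemmas~\ref{lem:ray} and~\ref{lem:mix} then bound the revenue by $\E[TG(v)]+\E_+[TC(\sigma)]\le2R_g+2R_{sb}$.

Put $\kappa=g(\theta v)/(\theta v)\in[\gamma,1]$, with $\kappa=1$ if $v=0$. By \eqref{eq:DG}, $\Delta G_0(v)=(1-v)\Delta g(v)+(1-\theta)v^2\kappa$. Using $\Delta g\ge0$, \eqref{eq:Q} and $1-\gamma\ge1-\kappa$, we get
\begin{equation}\label{eq:G}
\Delta G(v)\ge(1-\theta)\,v^2\,\frac{1+\kappa}2\ge(1-\theta)\,\frac34v^2\ge(1-\theta)\Big(v-\frac13\Big).
\end{equation}
For $z$ on the right edge, $c(\theta z)\le c(\theta,0)+\theta w$ gives
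\begin{equation}\label{eq:right}
c(\theta z)/\theta\le\min\{\kappa,p/\theta\}+w .
\end{equation}
Write $s=c(0,\beta)$. There are three cases.

\medskip\noindent\textbf{Case 1: $\beta\le1$.}
Let $e(v)=c(v,\beta)$, extended by a constant beyond $1$, and take $C(\xi)=\min\{2\xi,e(\xi)\}$. On both edges of $\Gamma_+$ we have $e(\sigma)\le c(z)+\beta\le c(z)+\sigma$. If $C(\theta\sigma)=2\theta\sigma$, then
\[
\Delta C(\sigma)\ge2\sigma-e(\sigma)\ge\sigma-c(z)\ge\Delta c(z),
\]
so $J\le0$. Otherwise $\Delta C(\sigma)\ge\Delta e(\sigma)$. On the top edge, $\Delta c(z)\le\Delta e(v)\le\Delta e(\sigma)$, so again $J\le0$.

On the right edge we use two estimates. First, \eqref{eq:crude} and \eqref{eq:right} give $J\le(1-\theta)(\kappa+w)$. Second, $\theta\sigma\ge\theta+\theta w(1-\theta)$, so monotonicity and concavity give $e(\theta\sigma)-e(\theta)\ge\theta w\,(e(1)-e(\theta))$. By \eqref{eq:crude} and $c(\theta z)\le e(\theta)$,
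\[
J\le e(1)-e(\theta)-\frac{e(\theta\sigma)-e(\theta)}\theta\le(1-w)\big(e(1)-e(\theta)\big)\le(1-\theta)(1-w).
\]
Averaging the two estimates yields $J\le(1-\theta)(1+\kappa)/2\le\Delta G(1)$.

\medskip\noindent\textbf{Case 2: $\beta>1$ and $s\le\frac23$.}
Take $C=Q$. We have $\sigma\ge1$ on $\Gamma_+$ and $c(\theta z)\le\min\{\theta\sigma,s+\theta v\}$. Also $s/\theta+v\le1/\theta+v-\frac13$. By \eqref{eq:crude}, \eqref{eq:Q} and \eqref{eq:G},
\[
J\le(1-\theta)\big(\min\{\sigma,s/\theta+v\}-\min\{\sigma,1/\theta\}\big)\le(1-\theta)\big(v-\tfrac13\big)_+\le\Delta G(v).
\]

\medskip\noindent\textbf{Case 3: $\beta>1$ and $s>\frac23$.}
Let $F(w)=\min\{c(1,w),s\}$, extended by the constant $s$ beyond $\beta$. Then $F(0)=p$. Moreover, $\min\{c,s\}\le F(w)$ on $K_+$, with equality on $\Gamma_+$. Take $C=C_1+C_2$, where
\[
C_1(\xi)=\min\{\tfrac32\xi,F(\xi)\},\qquad C_2(\xi)=\tfrac12\min\{\xi,s\}.
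\]

\underline{Case 3a: $F(\theta\sigma)\le\frac32\theta\sigma$.}
Write $c=\min\{c,s\}+(c-s)_+$. For the first summand,
\[
\Delta\min\{c,s\}(z)\le\Delta F(w)\le\Delta F(\sigma)\le\Delta C_1(\sigma).
\]
Applying \eqref{eq:crude} to the second gives $J\le(1-\theta)(c(\theta z)-s)_+/\theta-\Delta C_2(\sigma)$. If $\theta\sigma\le s$, this is at most $0$. If $\theta\sigma>s$, then $\Delta C_2(\sigma)=(1-\theta)s/(2\theta)\ge(1-\theta)/3$, while $c(\theta z)-s\le\theta v$. Hence $J\le(1-\theta)(v-\frac13)\le\Delta G(v)$.

\underline{Case 3b: $F(\theta\sigma)>\frac32\theta\sigma$.}
Since $F(\xi)\le p+\xi$, we have $\theta\le\theta\sigma<2p<\frac23$. Also $F(\sigma)\le F(w)+v\le c(z)+v$, so $\Delta C_1(\sigma)\ge\frac32\sigma-c(z)-v$. Therefore
\[
J\le c(\theta z)/\theta+v-\tfrac32\sigma .
\]
If $w\ge v$, then $c(\theta z)\le\theta\sigma$ gives $J\le(v-w)/2\le0$. If $w<v$, then $z$ is on the right edge because $\beta>1$, and \eqref{eq:right} gives $J\le\min\{\kappa,p/\theta\}-\frac12$. For $\theta\le\frac12$,
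\[
J\le\kappa-\tfrac12\le\tfrac14(1+\kappa)\le\Delta G(1).
\]
For $\frac12<\theta<\frac23$,
\[
J\le p/\theta-\tfrac12<\tfrac16<\tfrac12(1-\theta)\le\Delta G(1).
\]

This proves \eqref{eq:goal} in every case. Example~\ref{ex:mid} and Lemma~\ref{lem:smooth} give tightness.\qed

\subsection{Proof of Proposition \ref{prop:tier}}\label{app:tier}

Let $p$ and $r$ be the prices of $(1,0)$ and $(1,1)$. Deleting an option with a negative price lowers no payment, so take $p,r\in[0,\infty]$. Let $\eps$ be small.

\paragraph{High payments.}
Use $m_+$ from Example~\ref{ex:mid} on $K=[0,1]\times[0,\eps^3]$. The two options added in that example earn $2$. If $r\le\eps^3$, neither atom pays more than $\eps^3$. If $r>\eps^3$, the first atom pays nothing and the second pays at most $\eps^2+\eps^3$. In both cases the Ad-Tiered revenue from $m_+$ is at most $1+\eps$.

\paragraph{Intermediate payments.}
On $K=[0,1]\times[-\eps^{-3},\eps^3]$ use $m_++m'$, where
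\[
m'=2\rho_{(1,-1/2),\eps}+\rho_{(1,-\eps^{-2}),1/2}+\delta_{(1,-\eps^{-3})} .
\]
Offer the following five options, listed in increasing order of price:
\[
\begin{array}{c|ccccc}
\text{allocation}&(0,1)&(1,1)&(1,\eps)&(1,\eps^3)&(1,0)\\ \hline
\text{price}&\eps^3&\eps^2&\eps(1-\eps)/2&(1-\eps)/2&1
\end{array}
\]
The measure $m_+$ pays $2$. A type $(\lambda,-\lambda/2)$ with $\lambda\ge\eps$ gets at least $\lambda/2$ from the third option and less from every cheaper one. Types on the second ray get nonnegative utility from the fourth option and negative utility from the first three. The last atom gets negative utility from the first four and buys the fifth. Revenue is at least $2+(1-\eps)^2+(1-\eps)/2+1$, which tends to $9/2$.

Now consider an Ad-Tiered menu. The last two components of $m'$ never buy the bundle and together pay at most $\min\{2p,1\}$. On the first ray, $c(\lambda,-\lambda/2)=\min\{\lambda,r+\lambda/2,p\}$. By \eqref{eq:ray}, that component pays at most $2\min\{1,\frac12+r/\eps\}-2\min\{\frac12,p\}$. So $m'$ pays at most $\min\{2,1+2r/\eps\}$.

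If $r\le2\eps^2$, total revenue is at most $(1+\eps)+(1+4\eps)$. If $p\le\eps^2$, no type in $m'$ pays more than $p$, and $m'$ has mass $2/\eps$, so total revenue is at most $1+3\eps$. In the remaining case $m_+$ pays nothing and total revenue is at most $2$. Thus $R_{at}\le2+5\eps$.

In both regimes, apply Lemma~\ref{lem:smooth} and let $\eps\to0$.\qed

\subsection{Proofs of Propositions \ref{prop:three} and \ref{prop:twobads}}\label{app:limits}

Without third-party payments, an option with price $r>0$ is bought only by types with $v\ge r$. A menu of $N$ options therefore earns at most $NR_g$, and it suffices to make $\Rev/R_g$ arbitrarily large. For $i=1,\dots,n$, let $\theta_i=2^{i-n-1}$ and $z_i=(1,-2^i)$. Let option $i$ be the allocation $(1,2^{-i-1})$ at price $\theta_i/2$. A type $\lambda z_i$ with $\lambda\ge\theta_i$ gets nonnegative utility from option $i$ and negative utility from every option $j<i$. It therefore pays at least $\theta_i/2$.

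\paragraph{Proposition~\ref{prop:three}.}
On $K=[0,1]\times[-2^n,0]$, put mass $(1+\eta)\theta_i^{\eta}\lambda^{-2-\eta}d\lambda$ on $\lambda z_i$ for $\lambda\in[\theta_i,1]$ and each $i$. Ray $i$ has mass $\theta_i^{-1}-\theta_i^\eta\ge1/(2\theta_i)$, so the menu earns at least $n/4$. A Good-Only price $p>0$ earns at most
\[
\sum_{i=1}^n\min\big\{p/\theta_i,\ (\theta_i/p)^\eta\big\}\le2+\frac1{1-2^{-\eta}},
\]
which does not depend on $n$. The proof of Lemma~\ref{lem:smooth}, with $|y|^{-3-\eta}$ in \eqref{eq:smooth}, supplies the required densities.\qed

\paragraph{Proposition~\ref{prop:twobads}.}
On $[0,1]\times[-2^n,0]\times[-1,0]$, put mass $1/\theta_i$ at the point $(\theta_iz_i,-1)$ for each $i$. The same menu, with the second bad never allocated, earns at least $n/2$. A Good-Only price $p$ earns $\sum_{i:\theta_i\ge p}p/\theta_i\le2$. Each atom lies on the face $x_3=-1$, so it is the last point of the box on its ray from the origin. The proof of Lemma~\ref{lem:smooth}, in three dimensions and with $|y|^{-4}$ in \eqref{eq:smooth}, supplies the required densities.\qed

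\end{document}
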